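\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathcal C}
\newcommand{\dist}{\operatorname{dist}}

\title{One Recursion Suffices: Dynamic Regret of Inexact\\ Topology Reconfiguration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online methods for satellite topology reconfiguration compute their projections approximately, so the matrices they play may be infeasible. For the ASTRA framework, Norberto, Ferreira and Soares bounded the dynamic regret of online gradient descent under such errors. We give a \textbf{short, self-contained proof} of their theorem. One triangle inequality absorbs both the projection error and the motion of the comparator, and the resulting scalar recursion telescopes. The argument uses no auxiliary lemma, removes the squared-error term from the bound, and needs bounded gradients at only two points per round. Separately, we reduce their strong convexity theorem to one identity and show that their regularity hypothesis holds with constant $3n+1$ for $n$ satellites.
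\end{abstract}

\section{Introduction}

The links available in a satellite constellation change as its members move, fail or are replaced. Norberto et al.~\cite{guto} describe the network by a Laplacian matrix with bounded degrees and update it by online learning. With Online Gradient Descent (OGD), the costly part of an update is the projection onto the admissible Laplacians. Their subsequent framework, ASTRA~\cite{astra}, approximates this projection by finitely many iterations of the Alternating Direction Method of Multipliers (ADMM).

Stopping early has two effects: the played matrix can violate the constraints, and its nearest feasible matrix, called its shadow, can depart from the OGD update. The main guarantee for ASTRA~\cite[Theorem~3.4]{astra} measures the cost of both effects against an arbitrary moving comparator. Its proof passes through a one-step lemma, a theorem on shadows and a corollary on ADMM iterates. Along the way, it expands three squares, one each for the projection error, the gradient step and the comparator's motion.

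\paragraph*{Contributions.}
The algorithm and the shadow formulation belong to~\cite{astra}. This paper concerns their analysis. We:
\begin{itemize}
\item \textbf{Prove the dynamic regret theorem with one recursion.} Error and motion are combined before any square is taken, and only the gradient step is expanded. The whole proof is Appendix~\ref{app:regret}.
\item \textbf{Obtain a stronger statement from the same lines.} The term $\frac1{2\eta}\sum_t e_t^2$ disappears, no other term grows, and the global gradient bound becomes a local one.
\item \textbf{Make the supporting facts elementary.} Strong convexity is read off from the coefficients of the objective. A direct repair of edge weights replaces the appeal to Hoffman's error bound. The regret proof depends on neither.
\end{itemize}

\section{Related Work and Background}

Earlier analyses fall into two groups, according to whether the updates are exact or inexact.

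For exact updates, Zinkevich~\cite{zinkevich} bounded the dynamic regret of OGD by the path length of the comparator; see also~\cite{hall} and~\cite[Theorem~10.1]{hazan}. We use the squared-distance potential of this line of work. The usual proof first derives a one-step inequality and then pays for the change of comparator in a second estimate. Zhang et al.~\cite[Theorem~1]{zhang} do so by summation by parts, and Pineci and Xu~\cite[Proposition~E.5]{pineci} by the reverse triangle inequality and the diameter bound. The latter is the closest to our argument. Here the second estimate is merged into the projection step, and it covers inexactness without a further line.

For inexact updates, Schmidt et al.~\cite{schmidt} treat a fixed objective, weighting each error by the distance from the new iterate to the optimum. Dixit et al.~\cite{dixit} treat online problems with gradient errors. Ajalloeian et al.~\cite[Lemma~1]{ajalloeian} add proximal error and drift in one recursion for unsquared distances, as we do. Their recursion is a contraction because the losses are smooth and strongly convex; for merely convex losses they argue differently, and squared errors appear. Choi et al.~\cite[Theorem~2.1]{choi} obtain a bound that is linear in the proximal errors, assuming a smooth part in the loss, a restricted step size, and minimizers as comparators. Thus our ingredients are familiar, and the contribution is the short route they give to the theorem of~\cite{astra}. We know of no other proof of that theorem besides the original.

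\paragraph*{Online Convex Optimization.}
In round $t$ a learner plays $W_t$ and then pays $f_t(W_t)$ for a convex loss $f_t$. Its dynamic regret against $U_1,\dots,U_T$ is $\sum_t(f_t(W_t)-f_t(U_t))$. All norms and inner products below are Frobenius. The regret proof takes two textbook facts from convexity~\cite[Chapter~2]{hazan}. A differentiable convex function satisfies $f(Y)\ge f(X)+\langle\nabla f(X),Y-X\rangle$. The projection onto a nonempty closed convex set $\C$ satisfies $\|\Pi_\C(Y)-U\|\le\|Y-U\|$ for all $U\in\C$.

\paragraph*{Alternating Direction Method of Multipliers.}
To project onto an intersection $K\cap B$, the inner loop of ASTRA maintains one matrix in each set. We write $X_t\in K$ and $Z_t\in B$ for the pair it returns for round $t$, and $r_t=X_t-Z_t$ for the primal residual. No other property of ADMM is used.

\section{Regret Guarantees for ASTRA}

We first recall the topology problem and its curvature, and then state the regret theorem and compare it with the original. The proofs are in the appendices.

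\subsection{The topology optimization problem}

Given degree limits $d_1,\dots,d_n\ge0$, define
\begin{align*}
K&=\{X\in\mathbb R^{n\times n}: X=X^T,\ X\mathbf 1=\mathbf 0\},\\
B&=\{X\in\mathbb R^{n\times n}: 0\le X_{ii}\le d_i\text{ for all }i,\ -1\le X_{ij}\le0\text{ for }i\ne j\}.
\end{align*}
The feasible set $\C=K\cap B$ is convex, compact and contains the zero matrix. Let $D$ be its diameter. The objective of~\cite{guto,astra} is
\begin{equation}\label{eq:loss}
f(X)=\tfrac12\|(X-P)\odot\Omega\|^2-\operatorname{Tr}(\Lambda\odot X),
\end{equation}
where $\odot$ is the entry-wise product, $P$ records the available links, $\Omega$ holds their utilities, and $\Lambda$ is diagonal. We write $\Omega$ for the utility matrix in order to reserve $U_t$ for comparators.

\begin{theorem}[{Strong convexity~\cite[Theorem~3.1]{astra}}]\label{thm:sc}
If $\Omega$ has no zero entry, then~\eqref{eq:loss} is $\mu$-strongly convex on $\mathbb R^{n\times n}$ for $\mu=\min_{i,j}\Omega_{ij}^2$.
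\end{theorem}

The proof, in Appendix~\ref{app:sc}, also shows that no larger $\mu$ works.

\subsection{Online solutions with inexact projections}

Let $W_1,\dots,W_{T+1}$ be any $n\times n$ matrices. Following~\cite{astra}, call $\bar W_t=\Pi_\C(W_t)$ the \emph{feasible shadow} of $W_t$, and let $v_t=\|W_t-\bar W_t\|$. The pair $(K,B)$ is \emph{linearly regular} with constant $\kappa$ on a set if every $W$ in that set satisfies
\begin{equation}\label{eq:regular}
\dist(W,\C)\le\kappa\bigl(\dist(W,K)+\dist(W,B)\bigr).
\end{equation}

\begin{theorem}[Dynamic regret with infeasible iterates]\label{thm:main}
Let $\eta>0$. For $t=1,\dots,T$, let $f_t:\mathbb R^{n\times n}\to\mathbb R$ be convex and differentiable, with $\|\nabla f_t\|\le L$ at $W_t$ and at $\bar W_t$, and suppose that
\begin{equation}\label{eq:error}
\bigl\|\bar W_{t+1}-\Pi_\C\bigl(\bar W_t-\eta\nabla f_t(\bar W_t)\bigr)\bigr\|\le e_t .
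\end{equation}
Then all $U_1,\dots,U_T\in\C$, with $\mathcal P_T=\sum_{t=1}^{T-1}\|U_{t+1}-U_t\|$, satisfy
\begin{equation}\label{eq:main}
\sum_{t=1}^T\bigl(f_t(W_t)-f_t(U_t)\bigr)\le
L\sum_{t=1}^Tv_t+\frac{D^2}{2\eta}+\frac{\eta L^2T}{2}
+\frac D\eta\Bigl(\mathcal P_T+\sum_{t=1}^Te_t\Bigr).
\end{equation}
Moreover, if $W_t$ lies on the segment from $X_t\in K$ to $Z_t\in B$ and satisfies~\eqref{eq:regular}, then $v_t\le\kappa\|r_t\|$.
\end{theorem}

The proof is in Appendix~\ref{app:regret}. For comparison, \cite[Theorem~3.4]{astra} takes $W_t=X_t$, assumes~\eqref{eq:regular} on a set containing the iterates, assumes~\eqref{eq:error}, and bounds the regret by
\[
L\kappa\sum_{t=1}^T\|r_t\|+\frac{D^2}{2\eta}+\frac{\eta L^2T}{2}
+\frac D\eta\Bigl(\mathcal P_T+1+\sum_{t=1}^Te_t\Bigr)+\frac1{2\eta}\sum_{t=1}^Te_t^2 .
\]
Theorem~\ref{thm:main} gives this bound with $\frac D\eta+\frac1{2\eta}\sum_te_t^2$ to spare. (The first of these two terms only reflects the convention of adding $1$ to the path length.) It likewise implies the versions for arbitrary iterates and for convex combinations in~\cite[Appendix~H]{astra}.

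\begin{remark}
In~\cite{astra} the gradients are assumed bounded on all of $\mathbb R^{n\times n}$. Read literally, this excludes~\eqref{eq:loss} unless $\Omega=0$, although the argument there can be localized. Our hypothesis holds for these losses, with $L$ independent of $T$, whenever the data and the played matrices stay bounded.
\end{remark}

\begin{remark}
Under the hypotheses of Theorem~\ref{thm:main}, the coefficient of $\sum_te_t$ cannot be lowered to $cD/\eta$ for a constant $c<1$. Suppose $D,L>0$ and choose $A,A'\in\C$ at distance $D$. Take $W_t=A$, $U_t=A'$, $f_t(X)=\frac LD\langle A-A',X\rangle$ and $\eta=D/(L\sqrt T)$. Then~\eqref{eq:error} holds with $e_t=\eta L$, and the regret is $LDT=\frac D\eta\sum_te_t$. The other terms of~\eqref{eq:main} total only $LD\sqrt T$.
\end{remark}

\paragraph*{An explicit regularity constant.}
Inequality~\eqref{eq:regular} is a hypothesis of the regret theorem. A footnote in~\cite{astra} deduces that some $\kappa$ exists from a form of Hoffman's bound due to Burke and Tseng~\cite{burke}. That tool can be avoided too.

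\begin{lemma}\label{lem:kappa}
For any degree limits, \eqref{eq:regular} holds on all of $\mathbb R^{n\times n}$ with $\kappa=3n+1$.
\end{lemma}

The proof, in Appendix~\ref{app:kappa}, scales down the links of overloaded nodes. It adapts the rounding that Altschuler et al.~\cite[Lemma~7]{altschuler} use for transport plans.

\paragraph*{Limitations.}
As in~\cite{astra}, the errors $e_t$ are inputs to the theorem, and we do not estimate how many ADMM iterations achieve them. The guarantee concerns the continuous relaxation, before links are rounded to a graph. We have not optimized the constant $3n+1$.

\section*{Conclusions}

An inexact projection and a moving comparator have the same effect on OGD: each increases the distance between learner and comparator by at most its own size. Accounting for them together proves the dynamic regret theorem for ASTRA in a few lines, with a smaller bound and a weaker assumption on the gradients.

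\appendix

\section{Proof of strong convexity}\label{app:sc}

\begin{proof}[Proof of Theorem~\ref{thm:sc}]
In a Euclidean space, $f$ is $\mu$-strongly convex exactly when $f-\frac\mu2\|\cdot\|^2$ is convex. Here
\[
f(X)-\frac\mu2\|X\|^2=\frac12\sum_{i,j}(\Omega_{ij}^2-\mu)X_{ij}^2+(\text{an affine function of }X),
\]
which is convex if and only if $\mu\le\min_{i,j}\Omega_{ij}^2$.
\end{proof}

\section{Dynamic regret via one recursion}\label{app:regret}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $U_{T+1}=U_T$, $G_t=\nabla f_t(\bar W_t)$, and
\[
a_t=\|\bar W_t-U_t\|\le D,\qquad
b_t=\|\bar W_t-\eta G_t-U_t\|,\qquad
\delta_t=e_t+\|U_{t+1}-U_t\|.
\]
The point $\Pi_\C(\bar W_t-\eta G_t)$ is within $e_t$ of $\bar W_{t+1}$ by~\eqref{eq:error}, and within $b_t$ of $U_t$ because $U_t\in\C$. The triangle inequality therefore gives
\[
a_{t+1}\le b_t+\delta_t .
\]
Multiply by $2a_{t+1}$, and use $2a_{t+1}b_t\le a_{t+1}^2+b_t^2$ and $a_{t+1}\le D$, to get
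\begin{equation}\label{eq:rec}
a_{t+1}^2-2D\delta_t\;\le\; b_t^2\;\le\; a_t^2-2\eta\langle G_t,\bar W_t-U_t\rangle+\eta^2L^2 .
\end{equation}
By convexity at $W_t$, convexity at $\bar W_t$, and~\eqref{eq:rec}, in that order,
\begin{align*}
f_t(W_t)-f_t(U_t)-Lv_t
&\le f_t(\bar W_t)-f_t(U_t)
\le\langle G_t,\bar W_t-U_t\rangle\\
&\le\frac{a_t^2-a_{t+1}^2}{2\eta}+\frac{\eta L^2}2+\frac D\eta\delta_t .
\end{align*}
Summing over $t$ proves~\eqref{eq:main}, since $a_1^2-a_{T+1}^2\le D^2$ and $\sum_t\delta_t=\mathcal P_T+\sum_te_t$.

The last claim follows as in~\cite{astra}: for $W_t$ on the segment from $X_t\in K$ to $Z_t\in B$, inequality~\eqref{eq:regular} gives $v_t\le\kappa(\|W_t-X_t\|+\|W_t-Z_t\|)=\kappa\|r_t\|$.
\end{proof}

\section{Proof of Lemma~\ref{lem:kappa}}\label{app:kappa}

\begin{proof}
Given $W$, let $X=\Pi_K(W)$, $Z=\Pi_B(W)$, $R=X-Z$ and $s=\sum_{i,j}|R_{ij}|\le n\|R\|$. View $X$ as the Laplacian of the complete graph with real edge weights $-X_{ij}$, so that node $i$ has degree $X_{ii}$. Changing one weight by $\theta$ changes four entries of the Laplacian by $\pm\theta$, and hence moves it by $2|\theta|$.

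First clip every weight to $[0,1]$. Both $-Z_{ij}$ and $-Z_{ji}$ lie in this interval, so the weight of $\{i,j\}$ changes by at most $\min(|R_{ij}|,|R_{ji}|)$. These changes total at most $s/2$. Afterwards, the degree of node $i$ is at most
\[
X_{ii}+\sum_{j\ne i}|R_{ij}|\le d_i+\sum_j|R_{ij}| .
\]
Next visit the nodes in turn. If the degree of $i$ exceeds $d_i$, scale down its incident weights until the degree equals $d_i$. No degree ever rises in this phase, so at most $\sum_j|R_{ij}|$ is removed at node $i$, and at most $s$ altogether.

The final Laplacian belongs to $\C$ and is within $2(s/2+s)\le3n\|R\|$ of $X$. Hence
\[
\dist(W,\C)\le\|W-X\|+3n\|X-Z\|\le(3n+1)\bigl(\dist(W,K)+\dist(W,B)\bigr).\qedhere
\]
\end{proof}

\end{document}
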